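Claude

*Autonomous unpublished manuscript*

Note

# How likely is the transportation paradox?

**Abstract**

We determine the probability that the transportation paradox arises when the supplies and demands are fixed and the $m\times n$ costs are independent and identically exponentially distributed. For nondegenerate supplies and demands, the probability of escaping the paradox is the number of vertices of the transportation polytope divided by the number of spanning trees of $K_{m,n}$. In general, each vertex enters with an explicit weight. For $n\times n$ problems with positive supplies and demands this probability is at most $2^{n-1}n!/n^n$, with equality precisely for the assignment problem. The resulting extremal rate $(2/e)^n$ persists for every bounded cost density that is continuous and positive at zero. For exponential costs and nondegenerate supplies and demands, we also determine the distribution of the shape formed by the paradoxical cells.

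*Keywords:* Transportation problem; Transportation paradox; More-for-less paradox; Random costs; Transportation polytope

## 1. Introduction

In the transportation problem, $m\ge2$ sources with supplies $a_i\ge 0$ serve $n\ge 2$ sinks with demands $b_j\ge0$. Supply and demand vectors are always assumed to have the same total. Given a nonnegative matrix $C=(c_{ij})$ of unit costs, one has to solve

$$
\begin{aligned}
\min\quad&\sum_{i,j}c_{ij}x_{ij}\\
\text{s.t.}\quad&\sum_j x_{ij}=a_i\ \text{ for all } i,\qquad \sum_i x_{ij}=b_j\ \text{ for all } j,\qquad x\ge 0 .
\end{aligned}
$$

We write $\mathrm{TP}(C,a,b)$ for the optimal value, $X(a,b)$ for the polytope of feasible plans, and $V(a,b)$ for its number of vertices. The cells of $C$ are the edges of the complete bipartite graph $K_{m,n}$, which has

$$\tau=m^{n-1}n^{m-1}$$

spanning trees. A plan is a vertex exactly when its support is a forest. A spanning tree is *feasible* if it contains the support of a plan. Put $a(I)=\sum_{i\in I}a_i$ and $b(J)=\sum_{j\in J}b_j$. The pair $(a,b)$ is *nondegenerate* if it is positive and $a(I)\ne b(J)$ for all nonempty proper subsets $I$ and $J$. In that case the supports of the vertices are precisely the feasible spanning trees.

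The *transportation paradox* is the fact that shipping more can cost less; see Charnes and Klingman [2] and Szwarc [13]. Deĭneko, Klinz and Woeginger [4] call a matrix *immune* if it exhibits the paradox for no supplies and demands at all. They prove that this is equivalent to

$$c_{qr}\le c_{qt}+c_{sr}\qquad\text{whenever } q\ne s\text{ and } r\neq t. \tag{1}$$

They offer the severity of (1) as an explanation for experiments of Finke [7], who found large savings in random $100\times100$ instances. Storøy [12] argues in the same way. However, a violation of (1) only shows that *some* supplies and demands are affected, and the witnesses in [4] use a single source and a single sink. It leaves open how often the supplies and demands at hand are affected.

We call an instance $(C,a,b)$ *paradox-free* if $\mathrm{TP}(C,a,b)\le \mathrm{TP}(C,a',b')$ for all $a'\ge a$ and $b'\ge b$. Let $p(a,b)$ be the probability of this event when the $c_{ij}$ are independent exponential variables of mean 1. By scaling, any other common mean gives the same probability. We ask for the value of $p(a,b)$, and for the supplies and demands that resist the paradox best.

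**Example 1.** Let $m=n=3$ and $b=(3,3,3)$, so that $\tau=81$. The supply vectors $(7,1,1)$ and $(4,4,1)$ give nondegenerate polytopes with 9 and 18 vertices. By Theorem 5 below, they escape the paradox with probability $9/81$ and $18/81$, respectively. The supply vector $(3,3,3)$ gives a degenerate polytope with only 6 vertices, and yet it escapes with probability $72/81$.

Section 2 gives a formula for $p(a,b)$ that is valid for all $(a,b)$. In the nondegenerate case it reads $p(a,b)=V(a,b)/\tau$. In Section 3 we find the minimum of $p$ over all positive $(a,b)$, and the maximum when $m$ divides $n$. For $m=n$ and positive $(a,b)$ the answer is

$$n^{1-n}\ \le\ p(a,b)\ \le\ \frac{2^{n-1}\,n!}{n^n},$$

and only constant vectors $a,b$ attain the upper bound. Section 4 describes, for nondegenerate $(a,b)$, in which cells the paradox occurs. Section 5 carries the exponential rates for square problems over to other cost distributions, including the uniform distribution on $[0,1]$.

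We know of no earlier formula or sharp bound for $p(a,b)$ with general supplies and demands. The closest result is due to Hessler and Wästlund [8]. For unit supplies and demands, exploiting the paradox means replacing a perfect matching by an edge cover, and they show that this lowers the limiting cost from $\pi^2/6$ to about $1.456$. Exploiting the memorylessness of the costs outside an optimal basis goes back to Dyer, Frieze and McDiarmid [5]. Mordant [10] recently proved a central limit theorem for the assignment problem by using extremal dual potentials as coordinates. Exponential gaps between ordered potentials and Ferrers-shaped supports also occur in his work. Our changes of variables are of the same kind. What makes the paradox tractable is that, on the set of nonnegative potentials, the resulting density factorizes completely.

## 2. The probability of the paradox

We start with a version of the well-known dual criterion [2,4,13].

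**Lemma 2.** *Let $x\in X(a,b)$. The following are equivalent:*

(i) *$x$ is optimal and $(C,a,b)$ is paradox-free;*

(ii) *there are $u,v\ge 0$ with $u_i+v_j\le c_{ij}$ for all cells, and with equality on the support of $x$.*

**Proof.** Statement (i) says that $x$ is optimal for the linear program in which the row sums must be at least $a$ and the column sums at least $b$. Since $x$ meets these constraints with equality, (ii) is the complementary slackness condition for that program. □

The pair $(u,v)$ in (ii) need not be unique, so we single one out. A *rooted forest* $(F,R)$ consists of a spanning forest $F$ of $K_{m,n}$ and a set $R$ of sources, one in each component of $F$. Every node outside $R$ has a *parent*, its neighbour on the path to the root. The *potentials* of $(F,R)$ are defined by

$$u_i=0\ \text{ for } i\in R,\qquad u_i+v_j=c_{ij}\ \text{ for }(i,j)\in F .$$

The rooted forest is *admissible* if $u,v\ge0$ and $u_i+v_j\le c_{ij}$ for all cells. It *fits* a vertex $x$ if $F$ contains the support of $x$, and the edge from every source outside $R$ to its parent belongs to that support. Admissibility depends only on $C$, and fitting does not depend on $C$. A rooted forest fits at most one vertex, since a forest carries at most one plan.

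Call $C$ *generic* if no nontrivial combination of its entries with coefficients $0,\pm1$ vanishes. Independent costs with a density are almost surely generic. For generic $C$ no cycle has alternating cost zero, so the optimal plan is unique.

**Lemma 3.** *Let $C$ be generic and let $x$ be a vertex of $X(a,b)$. If $x$ is optimal and $(C,a,b)$ is paradox-free, then exactly one admissible rooted forest fits $x$. Otherwise none does.*

**Proof.** The potentials of an admissible rooted forest that fits $x$ satisfy Lemma 2(ii). This proves the last assertion.

Now suppose that the set $D$ of all pairs in Lemma 2(ii) is nonempty. It is compact, so we may choose $(u,v)\in D$ minimizing $\sum u_i-\sum v_j$. Let $F$ be the set of cells with $u_i+v_j=c_{ij}$, and let $R=\{i:u_i=0\}$. By genericity, $F$ contains no cycle and no path between two members of $R$.

Draw an arc from sink $j$ to source $i$ for every $(i,j)\in F$, and an arc from source $i$ to sink $j$ whenever $x_{ij}>0$. Let $U$ be the set of nodes from which $R$ cannot be reached. No arc leaves $U$. Hence we stay in $D$ if we lower $u$ on the sources of $U$ and raise $v$ on the sinks of $U$ by the same small amount. By the choice of $(u,v)$, the set $U$ is empty. So $(F,R)$ is a rooted forest in which all paths to the roots are directed. It therefore fits $x$, and it is admissible.

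For uniqueness, let $(F',R')$ be admissible and fit $x$, with potentials $(u',v')\in D$. We claim that $u'\le u$ and $v'\ge v$, and argue outwards from the roots. At a root, $u'_i=0\le u_i$. If sink $j$ has parent $i$, then

$$v'_j=c_{ij}-u'_i\ge c_{ij}-u_i\ge v_j .$$

If source $i$ has parent $j$, then $x_{ij}>0$, and so

$$u'_i=c_{ij}-v'_j\le c_{ij}-v_j=u_i .$$

The choice of $(u,v)$ now gives $(u',v')=(u,v)$. Thus $F'\subseteq F$ and $R'\subseteq R$. Every component of $F'$ contains a member of $R'$, while every component of the forest $F$ contains only one member of $R$. Hence $F'=F$ and $R'=R$. □

**Lemma 4.** *Let the costs be independent with density $f$ on $[0,\infty)$, and put $S(z)=\int_z^\infty f$. A rooted forest $(F,R)$ is admissible with probability*

$$I_f(F,R)=\int\ \prod_{(i,j)\in F}f(u_i+v_j)\prod_{(i,j)\notin F}S(u_i+v_j)\ du\,dv, \tag{2}$$

*where $u_i=0$ on $R$ and all other potentials range over $[0,\infty)$. For exponential costs of mean 1, this equals $n^{|R|-m}m^{-n}$.*

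**Proof.** Associate each edge of $F$ with its end farther from the root, and list parents before their children. The linear map from the potentials outside $R$ to the costs on $F$ is then triangular with unit diagonal. Given the costs on $F$, the constraints for the other cells are independent events. This gives (2).

For exponential costs, $f(z)=S(z)=e^{-z}$ on $[0,\infty)$. The integrand becomes $\exp(-n\sum u_i-m\sum v_j)$, regardless of $F$. □

Consider a vertex $x$ whose support has $k$ components, where isolated nodes count as components. Let the $l$th component contain $m_l$ sources and $n_l$ sinks. We define the *weight* of $x$ by

$$w(x)=\sum_{l=1}^k\Big(\frac{m_l}{m}\Big)^2\prod_{h\ne l}(n\,m_h+m\,n_h). \tag{3}$$

If the support is a spanning tree, then $w(x)=1$.

**Theorem 5.** *Let the costs be independent exponential variables of mean 1, and let $a,b\ge0$. For every vertex $x$ of $X(a,b)$, the probability that $x$ is optimal and the instance is paradox-free equals $w(x)/\tau$. Consequently,*

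$$p(a,b)=\frac1\tau\sum_{x\text{ vertex of }X(a,b)}w(x).$$

*If $(a,b)$ is nondegenerate, then $p(a,b)=V(a,b)/\tau$, and the optimal plan of a paradox-free instance is uniformly distributed over the vertices.*

**Proof.** By Lemmas 3 and 4, the probability in question is $n^{-m}m^{-n}\sum n^{|R|}$, where the sum runs over the rooted forests that fit $x$.

Such a rooted forest is specified by one choice for each component $l$ of the support. Either one of its $m_l$ sources becomes a root, or one of its $n_l$ sinks is joined to one of the $m_h$ sources of another component $h$. The only restriction is that these joins must not form a cycle. So $\sum n^{|R|}$ is the total weight of the spanning arborescences towards an extra node $0$, in the digraph where the arc $l\to0$ has weight $nm_l$ and the arc $l\to h$ has weight $n_lm_h$.

Put $s_l=nm_l+mn_l$. By the matrix-tree theorem, this total weight is

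$$\det\big(\operatorname{diag}(s_l)-(n_lm_h)_{l,h}\big)=\Big(1-\sum_l\frac{m_ln_l}{s_l}\Big)\prod_h s_h .$$

Since $\sum_l m_l/m=1$, the first factor equals

$$\sum_l\Big(\frac{m_l}{m}-\frac{m_ln_l}{s_l}\Big)=\frac nm\sum_l \frac{m_l^2}{s_l}.$$

Hence the determinant is $mn\,w(x)$, and the probability is $w(x)/\tau$. The remaining assertions follow because the optimal plan is almost surely unique. □

Immunity can be tested in $O(mn)$ steps [4]. By contrast, computing $p(a,b)$ is #P-hard already for two sources. Indeed, let $m=2$, let $b$ be positive and integral, and let $p_s$ be the value of $p$ when $a_1=s$ and $0<s<\sum b_j$. The polytope is a hyperplane section of a box. Each of the $N_s$ sets $J$ with $b(J)=s$ gives a vertex of weight $n$. The other vertices have weight 1, and they correspond to the pairs $(J,j)$ with $j\notin J$ and $b(J)<s<b(J)+b_j$. For integral $s$ it follows that

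$$2p_s-p_{s-1/2}-p_{s+1/2}=2^{1-n}N_s .$$

So three values of $p$ count the solutions of a subset sum problem.

## 3. The supplies and demands that resist best

Throughout this section $a$ and $b$ are positive. Example 1 shows that degeneracy can destroy vertices and still increase $p$. We first bound this effect.

Fix a small $\varepsilon>0$. For a source $\rho$, let $a^\rho$ arise from $a$ by adding $\varepsilon$ to every other supply and subtracting $(m-1)\varepsilon$ from $a_\rho$. This is a standard perturbation (compare Orden [11] and Cunningham [3]), and $(a^\rho,b)$ is nondegenerate. For a vertex $x$ of $X(a,b)$, with $k$, $m_l$, $n_l$ as above, put

$$t(x)=\frac{n^{k-1}}{m}\prod_{l=1}^k m_l .$$

**Lemma 6.** *For positive $a,b$ and sufficiently small $\varepsilon$,*

$$\sum_x t(x)=\frac1m\sum_{\rho=1}^mV(a^\rho,b). \tag{4}$$

*Moreover, every vertex satisfies $t(x)\le w(x)\le 2^{m-1}t(x)$. Equality on the right is possible only if every component of the support contains exactly one source.*

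**Proof.** Root a spanning tree $T$ at $\rho$. Consider an edge of $T$, and let $I$ and $J$ be the sources and sinks below it. For the perturbed supplies, its flow is $a(I)-b(J)+\varepsilon|I|$ if its lower end is a source, and $b(J)-a(I)-\varepsilon|I|$ otherwise. If the unperturbed flow is zero, then $I\ne\emptyset$ by positivity. Thus $T$ is feasible for $(a^\rho,b)$ if and only if its unperturbed flow is a vertex $x$ of $X(a,b)$ and every edge with zero flow has a source as its lower end.

Fix $x$, and let $\rho$ lie in component $r$. The trees belonging to $x$ arise by joining, without creating cycles, a source of each component $l\ne r$ to a sink of another component. By the weighted Cayley formula, their number is

$$n_r\,n^{k-2}\prod_{l\ne r}m_l .$$

Summing over all $m$ sources $\rho$ gives $n^{k-1}\prod_l m_l=m\,t(x)$. This proves (4).

Next put $\xi_l=1+mn_l/(nm_l)>1$. From (3) we obtain

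$$\frac{w(x)}{t(x)}=\sum_l\frac{m_l}{m}\prod_{h\ne l}\xi_h\ \ge\ 1 .$$

Give each source $i$ the value $\zeta_i=\xi_l$ of its component. Then $\sum_i\zeta_i=\sum_l m_l\xi_l=2m$. Using $\zeta_i>1$ and then Maclaurin's inequality, we get

$$\frac{w(x)}{t(x)}\le\frac1m\sum_{i=1}^m\ \prod_{i'\ne i}\zeta_{i'}\le\Big(\frac1m\sum_{i=1}^m\zeta_i\Big)^{m-1}=2^{m-1}.$$

The first inequality is strict as soon as some $m_l$ exceeds 1. □

Let $\varphi(m,n)$ be the largest number of vertices of a nondegenerate $m\times n$ transportation polytope. This quantity was studied by Klee and Witzgall [9] and Bolker [1]; see also [14, Chapter 6]. The next lemma belongs to that classical theory, and we include a proof for completeness.

**Lemma 7.** *If $n=qm$ for an integer $q$, then $\varphi(m,n)=\dfrac{n!}{(q!)^m}\cdot\dfrac{n^{m-1}}m$.*

**Proof.** Let $\bar a=(q,\dots,q)$ and $\bar b=(1,\dots,1)$. The vertices of $X(\bar a,\bar b)$ are the $n!/(q!)^m$ ways of giving $q$ sinks to each source, and each has $t(x)=n^{m-1}/m$. By (4) and symmetry, $V(\bar a^\rho,\bar b)$ equals the stated number.

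Move along a line segment from a nondegenerate pair $(a,b)$ to $(\bar a^\rho,\bar b)$. The number of feasible trees can change only at the hyperplanes $a(I)=b(J)$. After a slight change of the starting point, we may assume that these are crossed one at a time.

Consider one crossing. Replacing $I$ and $J$ by their complements if necessary, we may assume that we enter the side $a(I)>b(J)$. The end point lies on this side and $\varepsilon$ is small, so $q|I|\ge|J|$. The trees whose feasibility changes consist of a feasible tree on $I\cup J$, a feasible tree on the remaining nodes, and a connecting edge. After the crossing there are $|I|(n-|J|)$ choices for this edge. Before it there are $(m-|I|)|J|$ choices. The difference is $n|I|-m|J|\ge0$. Hence the number of vertices never decreases along the segment. □

We also use the known fact that a nondegenerate $m\times n$ transportation polytope with $m\le n$ has at least $n^{m-1}$ vertices [9,14].

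**Theorem 8.** *Let $2\le m\le n$, let the costs be independent exponential variables of mean 1, and let $a,b$ be positive. Then*

$$m^{1-n}\le p(a,b)\le 2^{m-1}\varphi(m,n)/\tau ,$$

*and the lower bound is attained. If $n=qm$ for an integer $q$, the upper bound reads*

$$p(a,b)\le \frac{2^{m-1}\,n!}{(q!)^m\,m^n}, \tag{5}$$

*with equality if and only if $a$ and $b$ are constant vectors. In this case the maximum over all nondegenerate pairs is $n!/((q!)^m m^n)$.*

**Proof.** By Theorem 5 and Lemma 6, the number $\tau\,p(a,b)$ lies between the average of the $V(a^\rho,b)$ and $2^{m-1}$ times this average. This gives both bounds.

If $a_2+\dots+a_m<\min_j b_j$, then $(a,b)$ is nondegenerate and every feasible tree joins source 1 to all sinks. The other sources are leaves and can be attached arbitrarily. So $V(a,b)=n^{m-1}$, and the lower bound is attained.

Let $n=qm$. Lemma 7 gives (5), and together with Theorem 5 it gives the nondegenerate maximum. For constant vectors there are $n!/(q!)^m$ vertices, each of weight $(2n)^{m-1}/m$. Hence equality holds in (5).

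Conversely, suppose that equality holds in (5). By Lemma 6, in every vertex each sink is served by a single source. Take a vertex, and two sinks $j,j'$ served by different sources $i,i'$. Shift the amount $\min\{b_j,b_{j'}\}$ from the cells $(i,j),(i',j')$ to the cells $(i,j'),(i',j)$. The new support is a forest, so we have reached another vertex. Unless $b_j=b_{j'}$, one of the two sinks is now served by two sources. Since every source serves some sink and $m\ge2$, it follows that $b$ is constant.

Scale so that $b_j=1$. The $a_i$ are then integers. There are $n!/\prod_i a_i!$ vertices, each of weight at most $2^{m-1}t(x)=(2n)^{m-1}/m$. The multinomial coefficient is smaller than $n!/(q!)^m$ unless all $a_i$ equal $q$. □

Positivity cannot be dropped. If only one source and one sink are active, Theorem 5 gives $p=(m+n-1)/(mn)$. When $m$ does not divide $n$, we have not determined the exact maximum.

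For $n\times n$ problems, (5) is asymptotic to $\sqrt{\pi n/2}\,(2/e)^n$. At the size $n=100$ of Finke's experiments, no positive supplies and demands escape the paradox with probability above $6\cdot10^{-13}$. No nondegenerate ones do so with probability above $10^{-42}$.

Immunity is a far rarer event. To see this, fix a spanning tree $T$, and let $r_i$ and $r'_j$ be the smallest costs on $T$ in row $i$ and column $j$. If $C$ is immune and $T$ is its minimum spanning tree, then $T$ contains all row and column minima. By (1), every entry outside $T$ then lies between $\max\{r_i,r'_j\}$ and $r_i+r'_j$. Given the costs on $T$, these are independent events, each of probability at most $\max_z e^{-z}(1-e^{-z})=1/4$. So $C$ is immune with probability at most $\tau\,4^{-(m-1)(n-1)}$. For $m=n$ this is $e^{-\Omega(n^2)}$, whereas $p(a,b)\ge n^{1-n}$ for all positive $(a,b)$.

## 4. The location of the paradox

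Let $(a,b)$ be nondegenerate and $C$ generic. The optimal tree determines dual potentials $u,v$ up to adding a constant to $u$ and subtracting it from $v$. Raising $a_i$ and $b_j$ by a small amount changes the optimal cost at the rate $u_i+v_j$. We call the cell $(i,j)$ *paradoxical* if this rate is negative. By Lemma 2, the instance is paradox-free exactly when there is no such cell.

Sort the sources and the sinks by increasing potential, and let $\lambda_i$ be the number of paradoxical cells in the $i$th row. Tree cells are not paradoxical, and every row and column contains one. Hence

$$n-1\ge\lambda_1\ge\dots\ge\lambda_m=0 .$$

Thus the paradoxical cells form a Young diagram $\lambda$ inside an $(m-1)\times(n-1)$ rectangle. We call it the *shape* of the paradox.

Let $G_\lambda$ be the bipartite graph of the cells $(i,j)$ with $j>\lambda_i$. This is a connected Ferrers graph. By a theorem of Ehrenborg and van Willigenburg [6], its number $\tau(G_\lambda)$ of spanning trees is the product of all its degrees divided by $mn$.

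**Theorem 9.** *Let the costs be independent exponential variables of mean 1, and let $(a,b)$ be nondegenerate. Fix a Young diagram $\lambda$ inside the $(m-1)\times(n-1)$ rectangle. Choose a spanning tree of $G_\lambda$ uniformly at random, and relabel its sources and its sinks by independent uniform permutations. The probability that the resulting tree is feasible for $(a,b)$ equals the probability that the paradox has shape $\lambda$.*

**Proof.** Fix an order of the sources and an order of the sinks, and number them accordingly. Fix a feasible tree $T$. Consider the event that $T$ is optimal, that $u_1<\dots<u_m$ and $v_1<\dots<v_n$, and that the shape is $\lambda$. This event is impossible unless $T\subseteq G_\lambda$. It suffices to show that otherwise it has probability $1/(m!\,n!\,\tau(G_\lambda))$, since summing over the orders and trees then gives the theorem.

Normalize $v_n=0$. Changing variables as in Lemma 4, we see that the probability is the integral of

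$$\exp\Big(-\sum_{i,j}\max\{u_i+v_j,0\}\Big)$$

over the potentials with the given orders and shape. These conditions prescribe the order of the $m+n$ points $u_i$ and $-v_j$ on the real line. The lowest point is $-v_n$ and the highest is $u_m$.

Let $g_1,\dots,g_{m+n-1}$ be the gaps between consecutive points. Passing to these coordinates preserves volume. Let $\alpha_k$ be the number of points $u_i$ above gap $k$, and let $\beta_k$ be the number of points $-v_j$ below it. The exponent is $-\sum_k\alpha_k\beta_kg_k$, so the integral equals $\prod_k(\alpha_k\beta_k)^{-1}$.

If the point just below gap $k$ is $u_i$, then $i<m$ and $\alpha_k=m-i$. If it is $-v_j$, then $\alpha_k$ is the degree of sink $j$ in $G_\lambda$. Hence $\prod_k\alpha_k$ is $(m-1)!$ times the product of the sink degrees. Looking at the point just above each gap shows in the same way that $\prod_k\beta_k$ is $(n-1)!$ times the product of the source degrees. Therefore $\prod_k\alpha_k\beta_k=m!\,n!\,\tau(G_\lambda)$. □

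**Corollary 10.** *Let the costs be as in Theorem 9. Let $a$ and $b$ be uniformly distributed probability vectors, independent of each other and of $C$. Then all $\binom{m+n-2}{m-1}$ shapes are equally likely. In particular, the instance is paradox-free with probability $\binom{m+n-2}{m-1}^{-1}$, and the expected number of paradoxical cells is $(m-1)(n-1)/2$.*

**Proof.** The pair $(a,b)$ is almost surely nondegenerate. It is well known that every spanning tree is feasible with the same probability. Indeed, the map from the flows on a tree to $(a_1,\dots,a_m,b_1,\dots,b_{n-1})$ is linear with determinant $\pm1$, and the nonnegative flows of total at most 1 form a simplex whose volume does not depend on the tree. By Theorem 9, all shapes therefore have the same probability. The expectation follows by pairing each diagram with its rotated complement in the rectangle. □

## 5. The paradox for other cost distributions

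Let $m=n$, and let $p_f(a,b)$ be the probability that the instance is paradox-free when the costs are independent with density $f$ on $[0,\infty)$. Some assumption near zero is needed, since every matrix with entries in $[1,2]$ satisfies (1).

**Theorem 11.** *Let $f$ be bounded, and continuous and positive at $0$. For every $\gamma>0$ there is a $\kappa>0$ such that, for all sufficiently large $n$ and all $n$-dimensional $a,b\ge0$,*

$$e^{-\gamma n}\,p(a,b)\le p_f(a,b)\le e^{\gamma n}\,p(a,b)+n^{-\kappa n}.$$

**Proof.** By scaling the costs we may assume $f(0)=1$. Let $K\ge1$ be an upper bound for $f$. By Lemmas 3 and 4, $p_f(a,b)$ is the sum of $I_f(F,R)$ over the rooted forests that fit some vertex. Likewise, $p(a,b)$ is the sum of $n^{-|F|}$ over the same rooted forests. Here $|F|<2n$ is the number of nodes outside $R$. We compare the two sums term by term.

Fix $\varepsilon\in(0,1/2)$, small in terms of $\gamma$. Choose $\delta>0$ such that

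$$1-\varepsilon\le f(z)\le1+\varepsilon,\qquad e^{-(1+2\varepsilon)z}\le S(z)\le e^{-(1-\varepsilon)z}\qquad\text{for }0\le z\le2\delta .$$

For a node $\nu$, write $\pi_\nu$ for its potential, $d_\nu$ for its degree in $F$, and $\nu'$ for its parent. Restricting (2) to potentials in $[0,\delta]$ gives

$$I_f(F,R)\ge\Big(\frac{(1-\varepsilon)(1-e^{-\delta n})}{(1+2\varepsilon)\,n}\Big)^{|F|}.$$

This proves the lower bound.

For the upper bound, note that $S(u_i+v_j)\le S(\min\{u_i,\delta\}+\min\{v_j,\delta\})$. So the integrand in (2) is at most

$$\prod_{\nu\notin R}f(\pi_\nu+\pi_{\nu'})\,\exp\big(-(1-\varepsilon)(n-d_\nu)\min\{\pi_\nu,\delta\}\big). \tag{6}$$

Choose $\eta\in(0,\varepsilon)$ with $\eta\ln K\le\delta/8$, and put $\theta=(1-\varepsilon)^2\ge1/4$.

First suppose that all degrees of $F$ are at most $\eta n$. If $\pi_\nu\le\delta$, we bound $f(\pi_\nu+\pi_{\nu'})$ by $1+\varepsilon$ when $\pi_{\nu'}\le\delta$, and by $K$ otherwise. In the latter case we charge the factor $K$ to $\nu'$. Each node is charged at most $\eta n$ times, and roots are never charged. Hence (6) is at most $\prod_{\nu\notin R}h_\nu$, where

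$$h_\nu=\begin{cases}(1+\varepsilon)\,e^{-\theta n\pi_\nu}&\text{if }\pi_\nu\le\delta,\\[2pt] K^{\eta n}e^{-\theta\delta n}f(\pi_\nu+\pi_{\nu'})&\text{if }\pi_\nu>\delta.\end{cases}$$

Whatever the value of $\pi_{\nu'}$, the integral of $h_\nu$ over $\pi_\nu$ is at most $(1+\varepsilon)/(\theta n)+e^{-\delta n/8}$. Integrating children before their parents, we get

$$I_f(F,R)\le\Big(\frac{1+\varepsilon}{\theta n}+e^{-\delta n/8}\Big)^{|F|}\le e^{\gamma n}\,n^{-|F|}$$

for large $n$. So these forests contribute at most $e^{\gamma n}p(a,b)$.

Now suppose that some degree exceeds $\eta n$. The integral over $\pi_\nu$ of the factor for $\nu$ in (6) is always at most 1. If $d_\nu\le n/2$, it is at most $4K/n+e^{-\delta n/4}$, which is at most $5K/n$ for large $n$. At most seven nodes have degree above $n/2$. Therefore

$$I_f(F,R)\le n^7(5K)^{2n}\,n^{-|F|}.$$

For fixed $R$, let each node outside $R$ choose a parent on the other side, uniformly and independently. Then $n^{-|F|}$ is the probability of obtaining $F$. In the forests under consideration, some node has at least $s=\lfloor\eta n\rfloor$ children. This has probability at most $2n\binom ns n^{-s}\le 2n/s!$. Summing over the at most $2^n$ sets $R$, we see that these forests contribute at most

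$$2^{n+1}n^8(5K)^{2n}/s!\le n^{-\eta n/2}$$

for large $n$. So we may take $\kappa=\eta/2$. □

Combining Theorem 11 with Theorem 8, Corollary 10 and Stirling's formula gives three rates that do not depend on the cost distribution.

**Corollary 12.** *Let $f$ be as in Theorem 11, and let $m=n\to\infty$. The maximum of $p_f(a,b)$ over all positive pairs is $(2/e+o(1))^n$. Its maximum over all nondegenerate pairs is $(1/e+o(1))^n$. Its mean over independent uniformly distributed probability vectors $a,b$ is $(1/4+o(1))^n$.*

In particular, for square problems with costs uniform on $[0,1]$, no choice of positive supplies and demands avoids the paradox with more than exponentially small probability.
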